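# The Sharp Stepsize Window of Stagewise Accelerated Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** The randomized stochastic accelerated gradient (RSAG) method has a main stepsize $\eta$ and auxiliary stepsizes $\lambda_s$. Its nonconvex guarantee, and that of the stagewise version of Jia and Cui, hold for every choice of $\lambda_s$ in a window that shrinks to $\{\eta\}$. We determine how far this window can be opened. Let the objective be $L$-smooth and bounded below, let $\ell=L\eta\le 1/2$, and let $\lambda_s$ vary arbitrarily in $[\eta,\rho\eta]$. With exact gradients, the worst-case squared gradient norm, averaged over the second half of $N$ iterations, has order exactly $N^{-2p}$, where
$$p=\min\Big\{\frac12,\;3-\frac{2(\rho-1)}{(2-\ell)(4-\ell)}\Big\}.$$
The loss caused by a wide window persists as $\eta\to0$. Consequently, the stagewise method with last-iterate restarts has two thresholds on Polyak–Łojasiewicz (PL) functions with condition number $\kappa$. For $\rho<11$ and small enough stepsizes, it keeps the known stochastic complexity. For $11<\rho<13$ and small stepsizes, a common normalized stage length must be $\kappa^{2/(13-\rho)+o(1)}$ instead of $O(\kappa)$, and this length suffices. For $\rho>13$, every schedule of sufficiently long stages fails for some $\lambda$ sequence on a three-dimensional PL function of bounded condition number, however fast the stepsizes decay.

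**Keywords:** stagewise stepsize tuning; Nesterov's acceleration; lower bound; nonconvex; PL condition

**MSC:** 90C26; 65K10

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$
where $F$ is smooth, possibly nonconvex, and accessed through unbiased gradient estimates. Empirical risk minimization is the main example. Stochastic gradient descent (SGD) solves (1) with one sequence of iterates and one stepsize. The RSAG method of Ghadimi and Lan [1] uses three sequences and two stepsizes. Starting from $x_0^{ag}=x_0$, it computes, for $s\ge1$,
$$x_s^{md}=(1-\alpha_s)x_{s-1}^{ag}+\alpha_sx_{s-1},\qquad x_s=x_{s-1}-\lambda_sG_s,\qquad x_s^{ag}=x_s^{md}-\eta G_s,\tag{2}$$
where $\alpha_s=2/(s+1)$ and $G_s$ estimates $\nabla F(x_s^{md})$.

Jia and Cui [2] restart (2) in stages with decaying $\eta$ and call the result S-RSAG. Under the PL condition with modulus $\mu$, they obtain an $\epsilon$-stationary point in $O(L/(\mu\epsilon))$ iterations. Their Theorem 1 takes $\eta\le1/(2L)$, uses stages of length $4/(\mu\eta)$, and permits any
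$$\lambda_s\in\Big[\eta,\;\frac{2s+3}{2s+2}\,\eta\Big].\tag{3}$$
When $\lambda_s=\eta$, recursion (2) is SGD. The window (3) therefore contains all the freedom that separates their nonconvex method from stagewise SGD, and it closes as $s$ grows.

This raises two questions. How wide can the window be? Can decaying $\eta$ make any fixed ratio $\lambda_s/\eta\le\rho$ harmless? We answer the first exactly and the second in the negative.

### 1.1. Related Works

Recursion (2) descends from Nesterov's method [3], and the window (3) comes from [1, Corollary 1]. The more general condition in [1, Theorem 1] also forces $|\lambda_s-\eta|=O(1/(Ls))$ during the first half of a run. Larger auxiliary steps are allowed in [1] under convexity, or for composite problems with a boundedness assumption. Yu, Hong and Lin [4] extended the analysis of RSAG to generalized smoothness. The stagewise argument under the PL condition is due to Yuan et al. [5].

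The closest upper bounds concern the Schedule-Free method [6]. With constant parameters, its query points follow (2) with $\alpha_s=1/s$ and a fixed ratio $\lambda_s/\eta$, as the calculation of Morwani et al. [7] shows. Brown [8] gave a nonconvex analysis, and Chae and Kim [9] proved optimal-order deterministic and stochastic rates by a Lyapunov argument. Thus convergence with a fixed ratio other than one has a precedent. Our subject is a ratio that varies freely, for which a different obstruction appears. Wang and Johansson [10] studied stepsizes that vary within a band in nonconvex stochastic optimization and gave sufficient conditions for convergence.

On the negative side, Lessard, Recht and Packard [11] and Goujaud, Taylor and Dieuleveut [12] constructed cycles of the heavy-ball method. Hermant [13] gave an example in which momentum slows the early iterations. Oracle lower bounds are known for stationary points [14] and for PL functions [15]. Gradient descent attains them, so they do not detect the losses found here.

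We borrow several tools. Quadratic Lyapunov certificates for optimization methods appear in [11]. Prescribing a trajectory and then interpolating a function is the approach of [12,16]. Our examples resemble the sawtooth ratchets of statistical physics [17]. To our knowledge, neither the sharp window nor the exponent beyond it was previously known.

### 1.2. Contributions

For $\rho\ge1$ and $0\le\ell\le1/2$, define
$$P(\rho,\ell)=3-\frac{2(\rho-1)}{(2-\ell)(4-\ell)}.\tag{4}$$
This function is nonincreasing in $\ell$, with
$$P(\rho,0)=\frac{13-\rho}{4},\qquad P(\rho,\tfrac12)=\frac{71-8\rho}{21}.$$
Our results concern the window $[\eta,\rho\eta]$ with $\ell=L\eta\le1/2$.

- We prove that the worst-case noiseless rate of RSAG has exponent exactly $\min\{1,2P\}$. At $\eta=1/(2L)$, the $O(1/N)$ guarantee holds throughout the window if and only if $\rho\le121/16$.
- We extend the $O(L/(\mu\epsilon))$ guarantee of S-RSAG from (3) to $\rho\le121/16$, and to every $\rho<11$ under a smaller stepsize cap. With longer stages, convergence holds for every $\rho<13$.
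- We construct PL functions showing that $11$, $13$ and the exponent of the stage length between them are sharp for last-iterate restarts. For any other rule that restarts from a query point, the same examples defeat the first stage.

Section 2 fixes notation, and Section 3 states the theorems. Section 4 explains the mechanism, and Sections 5 and 6 discuss scope and conclude. Appendix A contains the proofs.

## 2. Notions and Preliminaries

The norm is Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. Such a function satisfies [16]
$$F(y')-F(y)\le\tfrac12\langle g+g',y'-y\rangle+\tfrac L4\|y'-y\|^2-\tfrac1{4L}\|g'-g\|^2,\tag{5}$$
where $g=\nabla F(y)$ and $g'=\nabla F(y')$. This is the usual inequality for smooth convex functions, applied to the $2L$-smooth function $F+\frac L2\|\cdot\|^2$.

We assume $F^*=\inf F>-\infty$, so that $\|\nabla F\|^2\le2L(F-F^*)$. We call $F$ a $\mu$-PL function, with $0<\mu\le L$, if
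$$\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)\quad\text{for all }x.$$
Its condition number is $\kappa=L/\mu$. We omit the global gradient bound assumed in [2], since a nonconstant PL function on $\mathbb R^d$ cannot satisfy it; see [18].

Write $y_s=x_s^{md}$ for the query points and $g_s=\nabla F(y_s)$. Let $\mathbb E_s$ denote expectation conditional on the history before $G_s$ is drawn. We assume
$$G_s=g_s+\xi_s,\qquad\mathbb E_s\xi_s=0,\qquad\mathbb E_s\|\xi_s\|^2\le\sigma^2.$$
In the upper bounds, $\lambda_s$ may depend on this history. The lower bounds use predetermined $\lambda_s$ and $\sigma=0$.

## 3. Stagewise Acceleration with a Fixed Window

### 3.1. RSAG Development

Set $r_s=\lambda_s/\eta-1\in[0,\rho-1]$ and $b_s=\alpha_{s+1}(x_s^{ag}-x_s)/\eta$. Recursion (2) gives
$$x_s^{ag}-x_s=(1-\alpha_s)(x_{s-1}^{ag}-x_{s-1})+\eta r_sG_s.$$
Hence it is equivalent to $y_1=x_0$ and
$$(s+2)b_s=(s-1)b_{s-1}+2r_sG_s,\qquad y_{s+1}=y_s-\eta(G_s+b_s).\tag{6}$$
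The momentum $b_s$ remembers about $s$ past gradients, and $r_s$ selects which of them enter it.

### 3.2. Theoretical Aspects of RSAG

Let $\Delta=F(x_0)-F^*$.

**Theorem 1.** *Let $F$ be $L$-smooth, $\ell=L\eta\in(0,1/2]$, and $\lambda_s\in[\eta,\rho\eta]$. Let $p\le\min\{1/2,P(\rho,\ell)\}$, and suppose that $p>0$ or $\sigma=0$. For $N\ge1/\ell$, put*
$$\mathcal E_N=L\Delta\,(\ell N)^{-2p}+\ell\sigma^2.$$
*There is $C_0\ge1$, depending only on $\rho$ and $p$, with the following properties.*

1. *If $R$ is independent of the run and uniform on the integers in $(N/2,N]$, then $\mathbb E\|\nabla F(y_R)\|^2\le C_0\mathcal E_N$.*
2. *If $F$ is $\mu$-PL, then $2\mu\,\mathbb E[F(y_{N+1})-F^*]\le C_0\mathcal E_N$.*

See Appendix A.1 for the proof. The next theorem shows that the exponent cannot be improved.

**Theorem 2.** *Let $\ell=L\eta\in(0,1/2]$ and $P=P(\rho,\ell)<1/2$. There are an $L$-smooth function $F:\mathbb R\to\mathbb R$, a starting point with $0<\Delta<\infty$, and a predetermined sequence $\lambda_s\in\{\eta,\rho\eta\}$ such that, with exact gradients,*
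$$|F'(y_s)|^2\ge c\,L\Delta\,s^{-2P}\qquad\text{for every }s\ge1.$$
*Here $c>0$ depends only on $\rho$ and $\ell$.*

See Appendix A.2 for the proof.

**Remark 1.** If $P\ge1/2$, the rate is $1/N$. This is tight because the window contains gradient descent [14]. If $0<P<1/2$, the rate is $N^{-2P}$, even for the best query point. If $P=0$, the gradients can stay bounded away from zero, and if $P<0$, they can tend to infinity. In particular, $\rho>13$ permits divergence at every stepsize $\eta\le1/(2L)$.

### 3.3. Stagewise RSAG Development

We index the inner recursion as in [1], on which the proof in [2] relies.

**Algorithm 1. S-RSAG with window ratio $\rho$.**

1. Take a point $\tilde x_0$, stepsizes $\eta_k$, and stage lengths $S_k$.
2. For $k=0,1,\dots$, run $S_k$ iterations of (2) from $\tilde x_k$, with $\eta=\eta_k$ and any $\lambda_{k,s}\in[\eta_k,\rho\eta_k]$.
3. End each stage with one of two rules:
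   - *Last-iterate restart:* $\tilde x_{k+1}=y_{S_k+1}$.
   - *Random restart:* $\tilde x_{k+1}=y_R$, with $R$ uniform on the integers in $(S_k/2,S_k]$.

We call $L\eta_kS_k$ the *normalized length* of stage $k$. In [2] it equals $4\kappa$.

### 3.4. Theoretical Aspects of S-RSAG

**Theorem 3.** *Let $F$ be $L$-smooth and $\mu$-PL. Fix $\bar\ell\in(0,1/2]$ and $0<p\le\min\{1/2,P(\rho,\bar\ell)\}$. Let $\epsilon_0\ge\|\nabla F(\tilde x_0)\|^2$ and $\epsilon_k=2^{-k}\epsilon_0$. Suppose that*
$$L\eta_k\le\min\Big\{\bar\ell,\frac{\epsilon_k}{4C_0\sigma^2}\Big\},\qquad L\eta_kS_k\ge(2C_0\kappa)^{1/(2p)}.$$
*Then either restart rule gives $2\mu\,\mathbb E[F(\tilde x_k)-F^*]\le\epsilon_k$. Random restarts also give $\mathbb E\|\nabla F(\tilde x_k)\|^2\le\epsilon_k$. With the largest permitted $\eta_k$ and the smallest permitted $S_k$, reaching $\epsilon_k\le\epsilon\le\epsilon_0/2$ takes*
$$O\Big(\kappa^{1/(2p)}\Big(\log\frac{\epsilon_0}{\epsilon}+\frac{\sigma^2}{\epsilon}\Big)\Big)$$
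*iterations. The constant depends only on $\rho,p,\bar\ell$.*

See Appendix A.3 for the proof.

**Theorem 4.** *Fix $\rho>1$, $0\le p<1/2$ and $\delta>0$. There are constants $C,\tau_0$, depending only on these numbers, such that the following holds. Let $\tau\ge\tau_0$, and let a predetermined schedule satisfy, for all $k\ge0$,*
$$0<L\eta_k\le\tfrac12,\qquad P(\rho,L\eta_k)\le p-\delta,\qquad L\eta_kS_k\ge\tau.$$
*If $p>0$, assume also that $L\eta_kS_k\le2\tau$.*

*Then there are an $L$-smooth PL function $F:\mathbb R^3\to\mathbb R$ with $\kappa\le C\tau^{2p}$, a nonoptimal point $\tilde x_0$, and predetermined $\lambda_{k,s}\in\{\eta_k,\rho\eta_k\}$ with the following property. With exact gradients and last-iterate restarts, every query point $y$ of every stage satisfies*
$$F(y)-F^*\ge\tfrac34\big(F(\tilde x_0)-F^*\big),\qquad\|\nabla F(y)\|^2\ge\tfrac34\|\nabla F(\tilde x_0)\|^2.$$

See Appendix A.4 for the proof.

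**Remark 2.** Since $P(\rho,\ell)\le(13-\rho)/4$, the condition on $P$ in Theorem 4 holds for all stepsizes once $p>(13-\rho)/4$. Together, Theorems 3 and 4 give three regimes for last-iterate restarts.

1. **$\rho<11$.** A small enough $\bar\ell$ allows $p=1/2$, which gives the complexity of [2]. The original cap $\bar\ell=1/2$ works for $\rho\le121/16$.
2. **$11<\rho<13$.** Suppose the normalized lengths lie in $[\kappa^a,2\kappa^a]$ and $\kappa$ is large. If $a>2/(13-\rho)$, Theorem 3 gives convergence for small enough stepsizes. If $0<a<2/(13-\rho)$, choose $p\in((13-\rho)/4,1/2)$ with $2pa<1$. Theorem 4 then gives a counterexample of condition number at most $\kappa$ for every stepsize schedule.
3. **$\rho>13$.** Take $p=0$. The condition number of the counterexample depends only on $\rho$. Neither longer stages nor smaller stepsizes restore convergence.

In particular, the lengths $S_k=\lceil4/(\mu\eta_k)\rceil$ of [2] fail for every $\rho>11$ when $\kappa$ is large. With $\eta_k\equiv1/(2L)$, they fail for every $\rho>121/16$. Table 1 summarizes the comparison.

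**Table 1.** Worst-case behavior of S-RSAG on PL functions. The lower bounds are for last-iterate restarts.

| Window for $\lambda_s/\eta$ | Stepsizes | Normalized stage length |
|---|---|---|
| $[1,\frac{2s+3}{2s+2}]$, from [2] | $L\eta\le1/2$ | $4\kappa$ suffices |
| $[1,\rho]$, $\rho\le121/16$ | $L\eta\le1/2$ | $O(\kappa)$ suffices |
| $[1,\rho]$, $\rho<11$ | small enough | $O(\kappa)$ suffices |
| $[1,\rho]$, $11<\rho<13$ | small enough | critical exponent of $\kappa$ is $2/(13-\rho)$ |
| $[1,\rho]$, $\rho>13$ | any $L\eta\le1/2$ | all lengths above $\tau_0$ can fail |

## 4. A Worked Example

This section is an informal explanation of the number $13$ and is not used in the proofs.

Let $F$ be a slightly rounded triangle wave with slopes $\pm1$. For large $s$, the momentum $b$ hardly changes while the iterate crosses one tooth. Suppose $b=2$. By (6), the iterate moves downhill at speed $3\eta$ and uphill at speed $\eta$. It therefore spends one quarter of its time going downhill.

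Choose $\lambda_s=\rho\eta$ downhill and $\lambda_s=\eta$ uphill. Only downhill gradients then enter the momentum, and on average
$$s(b_s-b_{s-1})\approx2(\rho-1)\cdot\tfrac14-3\cdot2=\frac{\rho-13}{2}.$$
For $\rho>13$, the momentum sustains itself and the iterate crosses teeth forever. The stepsize $\eta$ does not appear in this balance, which explains why decaying it does not help.

## 5. Discussion

The lower bounds concern guarantees that hold for every sequence in a window, which is the form of the guarantees in [1,2]. They do not say that a particular choice, such as a constant ratio, must fail. They are specific to RSAG and are not oracle lower bounds.

The function in Theorem 4 depends on the schedule, and its conclusion for all stages uses last-iterate restarts. For random restarts, it shows that the first stage fails to halve the error, whichever query point is selected. We do not prove perpetual failure under random restarts.

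At $\rho=11$, our stagewise bounds leave open a factor $\kappa^{o(1)}$ in the normalized length. At $\rho=13$, they exclude every common normalized length polynomial in $\kappa$, but they do not exclude longer stages with vanishing stepsizes.

## 6. Conclusions

The shrinking window of nonconvex RSAG can be replaced by a fixed one, and formula (4) gives the exact cost of its width. Stagewise decay raises the limiting ratio for the $O(L/(\mu\epsilon))$ guarantee from $121/16$ to $11$. Longer stages preserve convergence below $13$. Above $13$, they no longer do so for last-iterate restarts.

## Appendix A

Throughout, put
$$m=\lceil1/\ell\rceil,\qquad\nu=\frac{2-\ell}{4-\ell}\in\Big[\frac37,\frac12\Big],\qquad q=\frac1{(2-\ell)^2}\in\Big[\frac14,\frac49\Big].$$
Then $1\le\ell m\le3/2$. Both the upper and the lower bounds rest on the identity
$$\langle g,g+b\rangle-\frac\ell4\|g+b\|^2+\frac{\|b\|^2}{4-\ell}=\Big(1-\frac\ell4\Big)\|g+\nu b\|^2,\tag{A1}$$
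which follows by expanding both sides.

### Appendix A.1. Proof of Theorem 1

Here $C$ depends only on $\rho$ and $p$. Let $\bar b_s=\mathbb E_sb_s$. By (6),
$$(s+2)\bar b_s=(s-1)b_{s-1}+2r_sg_s,\qquad b_s=\bar b_s+\frac{2r_s}{s+2}\xi_s.\tag{A2}$$

**First step: one quadratic form for the whole window.** Set
$$A=\frac1{(4-\ell)(3-p)},\qquad\theta_s=\frac{2Ar_s}{2-\ell}.$$
The assumption $p\le P$ gives $\theta_s\in[0,1]$. Therefore
$$Q_s:=\Big(1-\frac\ell4\Big)\Big[(1-\theta_s)\|g_s+\nu\bar b_s\|^2+\theta_s\|g_s-\nu\bar b_s\|^2\Big]$$
is nonnegative. From $\|g\|^2\le2\|g\pm\nu b\|^2+2\nu^2\|b\|^2$ we get
$$\|g_s\|^2\le3Q_s+\|\bar b_s\|^2.\tag{A3}$$
Identity (A1) gives
$$Q_s=\langle g_s,g_s+\bar b_s\rangle-\frac\ell4\|g_s+\bar b_s\|^2+A\big[(3-p)\|\bar b_s\|^2-2r_s\langle g_s,\bar b_s\rangle\big].\tag{A4}$$
Take the inner product of the first equation in (A2) with $\bar b_s$. As in the classical proof of Hardy's inequality, this yields
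$$2r_s\langle g_s,\bar b_s\rangle\ge\frac{s+5}2\|\bar b_s\|^2-\frac{s-1}2\|b_{s-1}\|^2.\tag{A5}$$

**Second step: the Lyapunov inequality.** Define
$$V_s=\frac{F(y_s)-F^*}{\eta}+\frac14\|g_s+b_{s-1}\|^2+\frac A2(s-1)\|b_{s-1}\|^2.$$
Write $u_s=G_s+b_s$ and $e_s=g_{s+1}-g_s$. Apply (5), expand $\|g_s+b_s+e_s\|^2$, and use $\ell\le1$ to obtain
$$\frac{F(y_{s+1})-F(y_s)}\eta+\frac14\|g_{s+1}+b_s\|^2\le\frac14\|g_s+b_s\|^2-\langle g_s,u_s\rangle+\frac\ell4\|u_s\|^2-\frac12\langle e_s,\xi_s\rangle.$$

The vector $\nabla F(y_s-\eta(g_s+\bar b_s))$ is determined by the history and differs from $g_{s+1}$ by at most $C\ell\|\xi_s\|$. Hence $|\mathbb E_s\langle e_s,\xi_s\rangle|\le C\ell\sigma^2$. By (A2), the other variance terms, including that of $\frac A2s\|b_s\|^2$, total at most $C(\ell+1/s)\sigma^2$.

For $s\ge2$, we have $\bar b_s-b_{s-1}=(2r_sg_s-3\bar b_s)/(s-1)$. With (A3), this gives
$$\|g_s+\bar b_s\|^2-\|g_s+b_{s-1}\|^2\le\frac Cs\big(Q_s+\|\bar b_s\|^2\big).$$
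Combining these estimates with (A4) and (A5), we find
$$\mathbb E_sV_{s+1}\le V_s-Q_s+(1-2p)\frac A2\|\bar b_s\|^2+\frac Cs\big(Q_s+\|\bar b_s\|^2\big)+C\Big(\ell+\frac1s\Big)\sigma^2.$$

Let $U_s=\mathbb EV_s$. Jensen's inequality gives $\frac A2\mathbb E\|\bar b_s\|^2\le U_{s+1}/s$. Choose a large integer $s_0=s_0(\rho,p)$ and put $n=s_0m$. For $s\ge n$,
$$\Big(1-\frac{1-2p}s-\frac C{s^2}\Big)U_{s+1}+\frac12\mathbb EQ_s\le U_s+C\ell\sigma^2,\tag{A6}$$
and the factor in parentheses is at least $1/2$.

**Third step: the first $2n$ iterations.** Solving (6) gives
$$b_i=\sum_{j\le i}a_{ij}r_jG_j,\qquad a_{ij}=\frac{2j(j+1)}{i(i+1)(i+2)}\le\frac2i,\qquad\sum_{i\ge j}a_{ij}=1.$$
Thus $y_s-y_1=-\eta\sum_{j<s}\chi_{sj}G_j$, where $\chi_{sj}\in[1,\rho]$ is determined before $G_j$ is drawn. Write $\|\cdot\|_2$ for the root mean square norm. Orthogonality of martingale differences gives
$$L\|y_s-y_1\|_2\le\rho\ell\Big(\sum_{j<s}\|g_j\|_2+\sqrt s\,\sigma\Big),\qquad\|g_s\|_2\le\sqrt{2L\Delta}+L\|y_s-y_1\|_2.$$
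For $s\le2n$, the product $\ell s$ is bounded by a constant. Gronwall's inequality and smoothness then show that
$$\mathbb E\|g_s\|^2+L\,\mathbb E[F(y_s)-F^*]\le C(L\Delta+\ell\sigma^2).$$
This proves both assertions for $1/\ell\le N<2n$. The formula for $b_i$ also gives $\mathbb E\|b_{n-1}\|^2\le C(L\Delta+\ell\sigma^2)$, because $1/n\le\ell$. Hence $U_n\le Cn(L\Delta+\ell\sigma^2)$.

**Fourth step: summation.** Iterating (A6), we obtain for $s\ge n$
$$U_s\le C\Big(\frac sn\Big)^{1-2p}U_n+C\ell\sigma^2\sum_{i=n}^{s-1}\Big(\frac si\Big)^{1-2p}\le Cs\,\mathcal E_s.$$
The last inequality uses $p>0$ or $\sigma=0$.

Let $N\ge2n$. For $N/2<s\le N$, it follows that $\mathbb E\|\bar b_s\|^2\le C\mathcal E_N$. Summing (A6) over this range gives $\sum\mathbb EQ_s\le CN\mathcal E_N$. Assertion 1 now follows from (A3).

For assertion 2, the ordinary descent lemma gives
$$\mathbb E_sF(y_{s+1})\le F(y_s)-\frac\eta2\|g_s\|^2+\frac\eta2\|\bar b_s\|^2+C\eta\ell\sigma^2.$$
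Let $D_s=\mathbb E[F(y_s)-F^*]$. On the same range, the PL condition implies $D_{s+1}\le(1-\mu\eta)D_s+C\eta\mathcal E_N$. At the first index of the range, $D_s\le\eta U_s\le C\eta N\mathcal E_N$. Therefore
$$D_{N+1}\le C\mathcal E_N\big(\eta Ne^{-\mu\eta N/2}+1/\mu\big)\le C\mathcal E_N/\mu.\qquad\square$$

### Appendix A.2. Proof of Theorem 2

We prescribe the ratios $v_s=g_s/b_s$ and build a function that realizes them. The two lemmas below are uniform in $\ell\in(0,1/2]$, as Theorem 4 will require.

Put $\bar r=\rho-1$ and $v^0=3/(2\bar r)$. Since $P<1/2$, we have $\bar r>6$ and $v^0<1/4$. Fix $\bar v\ge1$ and an integer $s_0$, and let $n_0=s_0m$. A *pattern* is a finite or infinite sequence $(r_s,v_s)$ such that
$$r_s\in\{0,\bar r\},\qquad-\tfrac12\le v_s\le\bar v,\qquad|v_{s+1}-v_s|\le\ell/4,$$
and $(r_s,v_s)=(\bar r,v^0)$ for $s\le n_0$. Given $y_1\in\mathbb R$ and $b_1>0$, define
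$$b_s=\frac{(s-1)b_{s-1}}{s+2-2r_sv_s}\quad(s\ge2),\qquad g_s=v_sb_s,\qquad y_{s+1}=y_s-\eta(1+v_s)b_s.\tag{A7}$$
These sequences satisfy (6) with $G_s=g_s$, including at $s=1$. In the two lemmas, implied constants depend only on $\rho$ and $\bar v$.

**Lemma A1.** *Let $s_0$ be large enough in terms of $\rho,\bar v$. Then $b_s>0$ for all $s$, and $b_s=b_1$ for $s\le n_0$. For $s>n_0$,*
$$\log\frac{b_s}{b_{s-1}}=-\frac{3-2r_sv_s}{s}+O(s^{-2}).\tag{A8}$$
*There is an $L$-smooth $f$ on the union of the intervals $[y_{s+1},y_s]$ with $f'(y_s)=g_s$ and*
$$\frac{f(y_{s+1})-f(y_s)}{\eta b_s^2}=\frac1{4-\ell}-\Big(1-\frac\ell4\Big)(v_s+\nu)^2+O\Big(|v_{s+1}-v_s|+\frac1s\Big).\tag{A9}$$
*On $[y_{s+1},y_s]$, we have $f'=O(b_s)$ and $f-f(y_s)=O(\eta b_s^2)$.*

**Proof.** The statements about $b_s$ follow from (A7). Let $d_s=y_s-y_{s+1}\ge\eta b_s/2$ and $e_s=g_{s+1}-g_s$. For $s<n_0$, we have $e_s=0$. For $s\ge n_0\ge s_0/\ell$,
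$$|e_s|\le\big(|v_{s+1}-v_s|+C/s\big)b_s\le\ell b_s/2\le Ld_s.$$
On $[y_{s+1},y_s]$, set
$$f'(y)=\max\{g_s-L(y_s-y),\;g_{s+1}-L(y-y_{s+1})\}.$$
This is $L$-Lipschitz and has the required endpoint values. Integration gives
$$f(y_{s+1})-f(y_s)=-g_sd_s+\frac L4d_s^2-\frac{e_sd_s}2-\frac{e_s^2}{4L}.$$
The last two terms have total size at most $|e_s|d_s$. Applying (A1) to the first two proves (A9). The final two bounds follow from the formula for $f'$. $\square$

Suppose that $n\ge n_0$ and $v_n=\nu$. Choose an integer $J$ and parameters $\phi,r$ with
$$25m\le J\le\sqrt{mn},\qquad\phi\in[1/5,1/2],\qquad r\in\{0,\bar r\}.$$
A *block* with these parameters extends the pattern to the indices $n+1,\dots,n+J$ in two parts.

- On the first $\lceil(1-\phi)J\rceil$ indices, set $r_s=0$. Move $v_s$ from $\nu$ to $-\nu$ in $4m+1$ equal steps, and then keep it there.
- On the remaining indices, set $r_s=r$. Move $v_s$ back to $\nu$ in the same way, and then keep it there.

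Each part has at least $5m$ indices, so the transitions fit. Since $4m+1$ is odd, $|v_s|\ge\nu/(4m+1)$ throughout the block.

**Lemma A2.** *Throughout a block, $b_s/b_n=1+O(J/n)$. Moreover,*
$$\log\frac{b_{n+J}}{b_n}=-(3-2r\phi\nu)\log\frac{n+J}n+O(m/n),\tag{A10}$$
$$f(y_{n+J})-f(y_n)=\eta b_n^2\Big[\frac{1-\phi/q}{4-\ell}\,J+O(m)\Big],\tag{A11}$$
$$\min_{[y_{n+J},y_n]}f\ge\min\{f(y_n),f(y_{n+J})\}-O(\eta mb_n^2).\tag{A12}$$

**Proof.** The first statement follows from (A8). Now sum (A8) over the block. The transitions contribute an error $O(m/n)$. Replacing $1/s$ by $1/n$, and then $J/n$ by $\log(1+J/n)$, costs $O(J^2/n^2)=O(m/n)$. This proves (A10).

Summing (A9) and using $J^2/n\le m$ gives
$$f(y_{n+j})-f(y_n)=\eta b_n^2\,[h(j)+O(m)],\qquad0\le j\le J.$$
Here $h$ is continuous and piecewise affine, with $h(0)=0$. Its slope is $1/(4-\ell)$ up to $(1-\phi)J$ and $(1-1/q)/(4-\ell)$ afterwards. Evaluating $h(J)$ gives (A11). Since $h$ is concave, its minimum is at an endpoint, which gives (A12). $\square$

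**Proof of Theorem 2.** Take $\bar v=1$. Choose a large constant $K$ and then a large $s_0$. After index $n_0$, raise $v_s$ to $\nu$ with $r_s=\bar r$, arriving at $n_1=n_0+4m$. Then append infinitely many blocks with
$$J_j=\lfloor\sqrt{mn_j}\rfloor,\qquad\phi_j=q(1-Km/J_j),\qquad r=\bar r,\qquad n_{j+1}=n_j+J_j.$$
For large $s_0$, these parameters are permitted and $b_{n_{j+1}}\le2b_{n_j}$.

Since $3-2\bar rq\nu=P$, equation (A10) becomes
$$\log\frac{b_{n_{j+1}}}{b_{n_j}}=-P\log\frac{n_{j+1}}{n_j}+O(Km/n_j).$$
The numbers $t_j=n_j/m$ satisfy $t_{j+1}\ge t_j+\sqrt{t_j}/2$, so $\sum_j1/t_j<\infty$. Hence $b_s$ lies between two constant multiples of $b_1s^{-P}$. The ratios $|v_s|$ are bounded away from zero, so $|g_s|\ge cb_1s^{-P}$ for all $s$.

Because $\sum b_s=\infty$, we have $y_s\to-\infty$. Extend $f$ to the right of $y_1$ with constant slope $g_1>0$. It is then $L$-smooth on $\mathbb R$.

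It remains to bound $f$ from below. Let $C_1$ bound the implied constants in (A11) and (A12), and take $K\ge20C_1$. Block $j$ then raises $f$ by at least $4C_1\eta mb_{n_j}^2$. During block $j+1$, the function falls below its value at the start of that block by at most
$$C_1\eta mb_{n_{j+1}}^2\le4C_1\eta mb_{n_j}^2.$$
Thus $f\ge f(y_{n_1})$ after the first block. Up to the end of the first block, $f$ varies by at most $Cb_1^2/L$. Therefore $0<L\Delta\le Cb_1^2$, and $F=f$ has the required properties. $\square$

### Appendix A.3. Proof of Theorem 3

The PL condition gives $2\mu(F(\tilde x_0)-F^*)\le\epsilon_0$. Suppose that $2\mu\,\mathbb E[F(\tilde x_k)-F^*]\le\epsilon_k$. Since $P$ is nonincreasing in $\ell$, Theorem 1 applies to stage $k$, conditionally on the earlier stages. It gives the bound
$$C_0\,\mathbb E\mathcal E_{S_k}\le C_0\frac{\kappa\epsilon_k}{2}(L\eta_kS_k)^{-2p}+C_0L\eta_k\sigma^2\le\epsilon_{k+1}.$$
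For last-iterate restarts, assertion 2 completes the induction. For random restarts, use assertion 1 and then the PL condition.

With the stated choices, $S_k=O(\kappa^{1/(2p)}(1+\sigma^2/\epsilon_k))$. Summing over $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ stages proves the complexity bound. $\square$

### Appendix A.4. Proof of Theorem 4

We first show that a function without critical points can be turned into a PL function while preserving its gradients on a band of levels.

**Lemma A3.** *Let $H:\mathbb R^2\to\mathbb R$ be $L'$-smooth, with $L'<L$. Suppose that $0<\gamma^2\le\|\nabla H\|^2\le LD$ everywhere. Then there are $\Lambda\ge D$ and an $L$-smooth $\mu$-PL function $F$ on $\mathbb R^3$, with $\min F=0$ and $\mu\ge c\gamma^2/D$, such that*
$$F(x,0)=H(x)+\tfrac92\Lambda,\qquad\nabla F(x,0)=(\nabla H(x),0)\qquad\text{whenever }|H(x)|\le D.$$
*The constant $c>0$ depends only on $L'/L$.*

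**Proof.** Choose $\varepsilon\in(0,1/4]$ with $(1+2\varepsilon)L'<L$. Fix two smooth functions of one variable:

- $\psi$ satisfies $\psi(u)=u$ on $[-2,2]$, $|\psi|\le4$ and $0\le\psi'\le1$, and $\psi'$ has compact support.
- $\omega$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\omega'|\le2$.

With $t_+=\max\{t,0\}$, set
$$\Theta(u,t)=\psi(u)+\varepsilon\big(t-\omega(u)\sin t\big)+t_+^2.$$
Its gradient is Lipschitz, $|\partial_u\Theta|\le1+2\varepsilon$, and $\partial_t\Theta\ge2t_+$. For $|u|\le2$, we have $\partial_u\Theta\ge1/2$. For $|u|\ge2$, we have $\partial_t\Theta=\varepsilon+2t_+$. Hence
$$\|\nabla\Theta\|^2\ge\varepsilon^2(1+t_+^2),\qquad\Theta\le C(1+t_+^2).\tag{A13}$$

Let $\Gamma=\Phi\circ\Theta$, where
$$\Phi(a)=\begin{cases}0,&a\le-5,\\(a+5)^2/2,&-5\le a\le-4,\\a+9/2,&a\ge-4.\end{cases}$$
For $t\ge0$, we have $\Theta\ge-4$, so $\nabla\Gamma=\nabla\Theta$. For $t\le0$, the gradient $\nabla\Gamma=\Phi'(\Theta)\nabla\Theta$ is a product of bounded Lipschitz functions. Thus $\nabla\Gamma$ is globally Lipschitz, with some constant $L_\Gamma$.

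Moreover, $\|\nabla\Gamma\|^2\ge c\Gamma$. Where $\Theta\ge-4$, this follows from (A13). Elsewhere it follows from (A13) and $(\Phi')^2=2\Phi$.

Define
$$F(x,t)=\Lambda\,\Gamma\big(H(x)/\Lambda,\;\gamma t/\Lambda\big).$$
Its gradient $(\partial_u\Gamma\,\nabla H,\;\gamma\,\partial_t\Gamma)$ has Lipschitz constant at most $(1+2\varepsilon)L'+L_\Gamma LD/\Lambda$. This is at most $L$ when $\Lambda$ is a large enough constant multiple of $D$. Also,
$$\|\nabla F\|^2\ge\gamma^2\|\nabla\Gamma\|^2\ge c\gamma^2F/\Lambda.$$
The function $F$ is nonnegative and vanishes for sufficiently negative $t$. Finally, $\Gamma(u,0)=u+9/2$ and $\nabla\Gamma(u,0)=(1,0)$ for $|u|\le1$, which gives the stated identities. $\square$

**Proof of Theorem 4.** We construct $H(y,z)=f(y)+\gamma z$ so that $H$ stays bounded along the entire run, and then apply Lemma A3. The tilt $\gamma z$ removes all critical points. The motion in $y$ will recover the height lost along this tilt.

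**First step: constants.** All constants depend only on $\rho,p,\delta$.

If $p=0$, put $p'=0$. Otherwise, decrease $\delta$ so that $\delta\le p$, and put $p'=p-\delta/4$. Choose $M\ge1$ with $p'(2+1/M)\le2p$, and choose $\bar v\ge1$ with $2\bar r\bar v-3\ge M$.

By uniform continuity of $P(\rho,\cdot)$, there is a fixed ratio $L'/L\in[1/2,1)$ such that
$$P(\rho,L'\eta_k)\le p'-\delta/2\qquad\text{for all }k.$$
In stage $k$, we use Appendix A.2 with $L'$ in place of $L$. Thus $\ell=L'\eta_k$, and $m,\nu,q$ refer to this value. We drop the index $k$.

Put $\zeta=\min\{1/10,\delta/(4\rho)\}$, and define $\gamma>0$ by $\rho\gamma^2=\zeta/10$. Recursion (6) acts on the two coordinates separately. The momentum of $z$ lies in $[0,2\bar r\gamma/3]$. Hence each iteration lowers $\gamma z$ by an amount between $0$ and $\zeta\eta/10$.

We use blocks with $Km\le J\le2Km$, for a large integer $K$. A block is *climbing* if $\phi=q(1-\zeta)$ and *descending* if $\phi=q(1+\zeta)$. In both cases,
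$$3-2\bar r\phi\nu\le P(\rho,\ell)+\delta/4\le p'-\delta/4.$$
Choose $K$ large, and then $s_0\ge4K^2$ large. Lemma A2 gives three properties.

- **(B1)** Within a block, $b_s/b_n\in[1/2,2]$.
- **(B2)** If $r=\bar r$, then $b_{n+J}/b_n\ge((n+J)/n)^{-p'}$.
- **(B3)** If $b_n\ge1$, a climbing block raises $H$ by at least $\zeta\eta J/10$. A descending block lowers $H$ by at least this amount.

For (B3), equation (A11) changes $f$ in the required direction by at least $\zeta\eta Jb_n^2/5$, and the tilt costs at most $\zeta\eta J/10$.

**Second step: construction of a stage.** Put $B=2(2\tau)^{p'}$. Suppose the stage starts with slope $g_1=f'(y_1)\in[\gamma/2,B]$. Set $b_1=g_1/v^0$, which lies in $[\gamma,\bar rB]$.

After index $n_0$, raise $v_s$ to $\bar v$ at the maximal permitted speed. Hold it there until $b_s\ge B$, and then lower it to $\nu$ at the same speed. Use $r_s=\bar r$ throughout, and call the final index $n_1$.

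During this opening, $b_s$ is nondecreasing because $v_s\ge v^0$. The two transitions take $O(m)$ steps and change $b_s$ by bounded factors. While $v_s=\bar v$, formula (A7) gives $b_s/b_{s-1}\ge(s/(s-1))^M$. Consequently,
$$B\le b_{n_1}\le CB,\qquad n_1\le CmB^{1/M}\le Cm\sqrt\tau.\tag{A14}$$

Since $S\ge\tau m/3$, taking $\tau_0$ large ensures that $S-n_1\ge S/2\ge Km$. Divide the indices $n_1+1,\dots,S+1$ into blocks with lengths in $[Km,2Km]$. For the block following index $n$, make two choices:

- Use $r=\bar r$ if $b_n\le B$, and $r=0$ otherwise.
- Make the block climbing if $H\le0$ at the $n$th query point, and descending otherwise.

These rules are used only to construct the example. The resulting $\lambda_{k,s}$ form a fixed sequence of numbers.

**Third step: the momentum stays in range.** By (B1), (B2) and induction, every block endpoint $n$ satisfies
$$b_n\ge\frac B2(n/n_1)^{-p'}\ge1.$$
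For $p>0$, the last inequality uses $n/n_1\le2\tau$, which follows from $S\le2\tau m$. For $p=0$, it needs no upper bound on $S$.

Blocks with $r=0$ satisfy $b_s/b_{s-1}=(s-1)/(s+2)$. Hence $b_s\le CB$ throughout the stage. An initial run of such blocks gives $b_s\le CB(n_1/s)^3$. Since $S/n_1\ge c\sqrt\tau$, some block endpoint has $b_n\le B$ when $\tau_0$ is large. All later endpoints then have $b_n\le2B$.

The final slope is therefore $g_{S+1}=\nu b_{S+1}\in[3/7,B]\subset[\gamma/2,B]$. It is a valid starting slope for the next stage.

**Fourth step: the height stays in range.** We have $\eta m\le3/L$. By Lemma A1, $H$ varies by at most $D_0=CB^2/L$ during a block. By (A14), it varies by at most $D_1=CB^{2+1/M}/L$ up to index $n_1$. The choice of $M$ gives
$$D_0+D_1\le C\tau^{2p}/L.$$

Suppose that $|H|\le D_0$ at the start of the stage. Then $|H|\le D_0+D_1$ at index $n_1$. By (B3), each block moves $H$ in the direction of zero, by an amount between $\zeta\eta J/10$ and $D_0$. The lower amounts add up to at least
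$$\frac{\zeta\eta S}{20}\ge\frac{\zeta\tau}{20L}.$$
Since $2p<1$, this exceeds $D_0+D_1$ for large $\tau_0$. Thus some block ends with $|H|\le D_0$, and so does every later block. In particular, the next stage starts with $|H|\le D_0$. At all query points, $|H|\le2D_0+D_1$.

**Fifth step: assembly.** Start the first stage with $H=0$ and $f'=\gamma/2$, and construct the stages in succession. The coordinate $y$ decreases strictly, so different stages use intervals with disjoint interiors. Their slopes agree at common endpoints. Each stage moves $y$ by at least $c\tau/L$, so $y\to-\infty$. Extend $f$ affinely to the right of the starting point.

The resulting $H$ is $L'$-smooth on $\mathbb R^2$, and $\gamma\le\|\nabla H\|\le CB$ everywhere. We can therefore choose $D\le C\tau^{2p}/L$ such that $\|\nabla H\|^2\le LD$ everywhere and $|H|\le D$ at all query points.

Lemma A3 gives an $L$-smooth PL function $F$ with $\kappa\le CLD/\gamma^2\le C\tau^{2p}$. Started with third coordinate zero, S-RSAG on $F$ follows the constructed trajectory. At each query point,
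$$\frac{F-F^*}{F(\tilde x_0)-F^*}\ge\frac{9\Lambda/2-D}{9\Lambda/2}\ge\frac79,\qquad\frac{\|\nabla F\|^2}{\|\nabla F(\tilde x_0)\|^2}\ge\frac{\gamma^2}{5\gamma^2/4}=\frac45.$$
Both ratios exceed $3/4$. $\square$
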